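# Tight Disclosure Bounds for Two Linked Tables: A Short Proof Through Data Swapping

Claude

*Autonomous unpublished manuscript*

When two two-way projections of a nonnegative three-way table are published exactly, each cell of the third projection is confined to an interval. Chowdhury, Duncan, Krishnan, Roehrig, and Mukherjee showed that two matrix operators, *cell-maxima* and *cell-minima*, give the endpoints. Their proof, like the classical proof through Fréchet bounds, splits the problem into two-way problems and relies on filling in an extreme table for each. This article gives a proof that takes neither step. The distance from a confidential value to either bound is the amount of data that can still be swapped in that direction, and at an optimum nothing is left to swap. One argument covers real entries and counts, and it carries over to a pair of projections in any dimension. The ingredients are classical; the contribution is a simpler proof of a known theorem.

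(*Confidentiality*; *Linked Tables*; *Fréchet Bounds*; *Data Swapping*; *Matrix Methods*)

## 1. Introduction

An organization that publishes several views of a database needs to know what they reveal in combination. The usual test is to find the least and greatest values that a confidential cell can take in a database consistent with those views. The bounds must be tight, since an interval that is too wide can make an unsafe release look safe.

Chowdhury et al. (1999) solved this problem for two projections of a nonnegative table that share an attribute. Their main theorem (Propositions 2–3 and Corollaries 2–3, expressed through Definitions 2–3) says that the linear programming (LP) bounds equal two explicit matrix expressions. They call the resulting method matrix comparative assignment (MCA), and they justify it by decomposing the LP into transportation networks.

The expressions are sums of the two-way bounds of Fréchet (1951), and such sums already occur in the ecological method of Duncan and Davis (1953). Dobra and Fienberg (2000) give sharp bounds on cells of the full table when the released margins come from a decomposable graph. Uhler and Richards (2019) derive the corresponding inequalities from monotonicity and supermodularity. The inequalities are easy, and the work lies in showing that they are attained. The simplest earlier method known to us builds the attaining tables by the northwest corner rule (see Fréchet 1951, Hoffman 1963).

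We avoid that construction by examining a table that is already optimal. The only tool is a four-cell exchange. It is the shortest stepping-stone cycle of Charnes and Cooper (1954), an elementary data swap in the sense of Dalenius and Reiss (1982), and the basic move of Diaconis and Sturmfels (1998) and Dobra (2003). No result from these papers is used. The whole proof is in §2. We extend it in §3 and compare it with the earlier proofs in §4.

**An Example From Health Care.** We keep the setting of Chowdhury et al. The entry $T_{ijk}$ counts the visits of patient $i$ to doctor $j$ for treatment $k$. The Patient-Doctor and Doctor-Treatment tables are public, and the Patient-Treatment table is confidential. If two visits to the same doctor exchange their treatments, neither public table changes. We show that such exchanges account for all the uncertainty about a confidential cell.

## 2. Two-Dimensional Views: Gaps and Swaps

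Let $T^0$ be a nonnegative $I\times J\times K$ table, and let a subscript $+$ denote summation over an index. The published matrices $A$ and $B$ have entries $a_{ij}=T^0_{ij+}$ and $b_{jk}=T^0_{+jk}$. A nonnegative real table is *feasible* if it has these two projections.

**Definition 1** (Chowdhury et al. 1999). With $[u]^+=\max(u,0)$, the cell-maxima and cell-minima matrices have entries

$$
C^U_{ik}=\sum_j\min(a_{ij},b_{jk}),\qquad
C^L_{ik}=\sum_j\Big[a_{ij}-\sum_{p\ne k}b_{jp}\Big]^+ .
$$

Fix a confidential cell $(i,k)$. For a feasible table $T$, collect the entries of doctor $j$ into the four totals of Figure 1.

**Figure 1  The Four Totals for Doctor $j$**

| | Treatment $k$ | Other treatments |
|---|---|---|
| Patient $i$ | $x_j=T_{ijk}$ | $y_j=\sum_{p\ne k}T_{ijp}$ |
| Other patients | $z_j=\sum_{r\ne i}T_{rjk}$ | $w_j=\sum_{r\ne i}\sum_{p\ne k}T_{rjp}$ |

**Observation 1.** Since $a_{ij}=x_j+y_j$, $b_{jk}=x_j+z_j$, and $\sum_{p\ne k}b_{jp}=y_j+w_j$, the summands in Definition 1 are $x_j+\min(y_j,z_j)$ and $[x_j-w_j]^+=x_j-\min(x_j,w_j)$. So for every feasible $T$,

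$$
C^U_{ik}=T_{i+k}+\sum_j\min(y_j,z_j),\qquad
C^L_{ik}=T_{i+k}-\sum_j\min(x_j,w_j). \tag{1}
$$

**Observation 2.** For any $j$, $r\ne i$, and $p\ne k$, the *swap* that adds

$$
\begin{bmatrix}\varepsilon&-\varepsilon\\-\varepsilon&\varepsilon\end{bmatrix}
\quad\text{to}\quad
\begin{bmatrix}T_{ijk}&T_{ijp}\\T_{rjk}&T_{rjp}\end{bmatrix}
$$

preserves $A$ and $B$ and adds $\varepsilon$ to $T_{i+k}$.

**Proposition 1** (the MCA theorem). *Let $A$ and $B$ be the projections of a nonnegative table $T^0$. For each $(i,k)$, the maximum of $T_{i+k}$ over feasible tables is $C^U_{ik}$ and the minimum is $C^L_{ik}$. If $T^0$ is integer-valued, the same holds over integer feasible tables.*

**Proof.** The feasible set is compact and contains $T^0$, so both extremes exist.

Let $T$ be a maximizer. If $y_j$ and $z_j$ were both positive, they would contain positive entries $T_{ijp}$ and $T_{rjk}$. The swap with $\varepsilon=\min(T_{ijp},T_{rjk})$ would keep $T$ nonnegative and raise $T_{i+k}$. So every $\min(y_j,z_j)$ is zero, and (1) gives $T_{i+k}=C^U_{ik}$.

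Let $T$ be a minimizer. If $x_j$ and $w_j$ were both positive, they would contain positive entries $T_{ijk}$ and $T_{rjp}$. The swap with $\varepsilon=-\min(T_{ijk},T_{rjp})$ would keep $T$ nonnegative and lower $T_{i+k}$. So every $\min(x_j,w_j)$ is zero, and (1) gives $T_{i+k}=C^L_{ik}$.

Both swaps preserve integrality, so the same argument applies to the finite set of integer feasible tables. □

**The Health Care Example.** Figure 2 shows a database consistent with the public tables of Chowdhury et al. We audit patient 1 and treatment 2, for which $T_{1+2}=8+1+4=13$. Equation (1) gives the upper bound $13+(4+0+3)=20$ and the lower bound $13-(3+1+2)=7$, in agreement with their LP results.

**Figure 2  A Feasible Table and Its Totals for Cell $(1,2)$**

| Doctor | Patient 1 | Patient 2 | Patient 3 | $x_j$ | $y_j$ | $z_j$ | $w_j$ |
|---|---|---|---|---|---|---|---|
| 1 | (5, 8, 1) | (1, 1, 0) | (2, 3, 0) | 8 | 6 | 4 | 3 |
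| 2 | (0, 1, 0) | (0, 6, 1) | (0, 2, 0) | 1 | 0 | 8 | 1 |
| 3 | (3, 4, 1) | (0, 1, 0) | (1, 2, 1) | 4 | 4 | 3 | 2 |

*Note.* Each triple lists the counts for treatments 1, 2, and 3.

## 3. Extensions of the Swap Argument

**Balanced Networks.** Chowdhury et al. state their intermediate flow results for supplies and demands with equal totals. This hypothesis is equivalent to ours. Suppose $A$ and $B$ are nonnegative and $a_{+j}=b_{j+}=n_j$ for each $j$. Then they are the projections of $T^0_{ijk}=a_{ij}b_{jk}/n_j$, taken as zero when $n_j=0$. For counts, an integer $T^0$ results from pairing each doctor's $n_j$ patient labels with the $n_j$ treatment labels in any order. Their Propositions 2 and 3 are thus the case $J=1$ of Proposition 1.

**Higher Dimensions.** To cover their Definitions 4 and 5 and the $N$-dimensional statement that follows them, we replace the single patient and treatment by sets.

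**Proposition 2.** *In the setting of Proposition 1, let $R$ be a set of patients and $S$ a set of treatments. Write $a_{Rj}=\sum_{i\in R}a_{ij}$ and $b_{jS}=\sum_{k\in S}b_{jk}$. The maximum and minimum of $\sum_{i\in R,\,k\in S}T_{i+k}$ over feasible tables are*

$$
\sum_j\min(a_{Rj},b_{jS})\qquad\text{and}\qquad\sum_j\,[a_{Rj}-b_{jS^c}]^+ .
$$

*Integer tables attain them if $T^0$ is integer-valued.*

**Proof.** Let $x_j,y_j,z_j,w_j$ be the totals for doctor $j$ over $R\times S$, $R\times S^c$, $R^c\times S$, and $R^c\times S^c$. As in Observation 1, the two expressions equal $\sum_j x_j+\sum_j\min(y_j,z_j)$ and $\sum_j x_j-\sum_j\min(x_j,w_j)$.

A pair of positive entries from $y_j$ and $z_j$, or from $x_j$ and $w_j$, determines indices $i\in R$, $r\notin R$, $k\in S$, and $p\notin S$. The swap on these indices adds $\varepsilon$ to the objective $\sum_j x_j$. With the choices of $\varepsilon$ in Proposition 1, it follows that every $\min(y_j,z_j)$ vanishes at a maximizer and every $\min(x_j,w_j)$ at a minimizer, over real or over integer tables. □

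**Corollary 1.** *Let $A$ and $B$ be two projections of a nonnegative $N$-dimensional table. Suppose attribute $X$ occurs in $A$ but not $B$, and attribute $Z$ occurs in $B$ but not $A$. Let $i$ and $k$ index their levels, and let $j$ index the combinations of levels of the shared attributes. Form $a_{ij}$ and $b_{jk}$ by summing out all other attributes. Then Definition 1 gives the tight bounds on each cell of the $X\times Z$ projection, given $A$ and $B$. For count data, integer tables attain them.*

**Proof.** Attributes in neither projection can be dropped, because a table without them extends to a full table by assigning them fixed levels. Merge the remaining attributes into three: those only in $A$, those shared, and those only in $B$. Apply Proposition 2 with $R=\{X=i\}$ and $S=\{Z=k\}$. □

**Intermediate Values.** The same reasoning shows that the interval has no holes.

**Corollary 2.** *If $T^0$ in Proposition 1 is integer-valued, then for each integer $t$ with $C^L_{ik}\le t\le C^U_{ik}$, a feasible table with $T_{i+k}=t$ is reached from $T^0$ by $|t-T^0_{i+k}|$ swaps with $\varepsilon=\pm1$.*

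**Proof.** While $T_{i+k}<t$, Equation (1) supplies a $j$ with $y_j,z_j>0$, so a swap with $\varepsilon=1$ is available. While $T_{i+k}>t$, it supplies a $j$ with $x_j,w_j>0$, so a swap with $\varepsilon=-1$ is available. □

**Several Pairs of Tables.** When several attributes link patients to treatments, Step 4 of Algorithm MCA intersects the intervals obtained from the separate pairs. Proposition 1 shows that the result is valid. It need not be tight for all the tables together, so the restriction to one pair cannot be removed.

To see this, add a Hospital attribute and consider the three visits

$$
(P1,D1,H1,T1),\qquad (P2,D1,H2,T2),\qquad (P2,D2,H1,T3).
$$

The pair of tables linked through Doctor gives $[0,1]$ for the cell $(P1,T1)$, and so does the pair linked through Hospital. But the four tables show that $P1$ made one visit, to a doctor who never gives $T3$, at a hospital that never gives $T2$. The cell must equal 1.

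## 4. The Relative Merits of Swapping and Construction

The simplest earlier proof known to us has four steps.

1. Split the problem by doctor, and note that the separate optima can be reassembled.
2. Prove the two Fréchet inequalities for each doctor.
3. Define the northwest corner table and verify its margins, either by induction or by writing its entries as overlaps of intervals.
4. Evaluate the target cell under two orderings: patient $i$ and treatment $k$ first for the maximum, and patient $i$ first and treatment $k$ last for the minimum.

The network proof has the same outline. It assigns the extreme flow first, and in place of Step 3 it relies on the fact that the remaining supplies and demands can be met. Collapsing each doctor's table to $2\times2$ does not remove that step, since the collapsed solution must be expanded to a table with all the original margins.

The swap proof solves no subproblems, orders no categories, and builds no extreme table. It also needs no separate proof of validity, because (1) evaluated at an optimum is the theorem. The only feasibility check concerns four cells. In return, it uses the existence of an optimum on a nonempty compact set, which for counts is a finite set. The earlier proofs are short too, so the saving is one of steps more than of length.

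The four totals themselves are familiar. Chowdhury et al. use the condition $x_j>w_j$ when they estimate the likelihood of disclosure, deducing it from their theorem. The total $w_j$ is the term discarded in the supermodularity proof of Uhler and Richards (2019). Zhao (2026, Lemma 2.1 and §3.6) uses endpoint formulas of the form (1) for slices that are already $2\times2$. Exchange arguments are also standard, and we claim no novelty for the technique. Our point is that (1), taken as the starting identity, lets one exchange do the work of the construction.

## 5. Conclusions

For one pair of exactly published projections of a nonnegative table, the tightness of the MCA bounds follows from two identities and one kind of swap. The argument covers real entries and counts in any dimension. It also tells an administrator where the protection comes from: for count data, the distance from a confidential cell to either bound is the number of successive treatment exchanges that can move it in that direction.

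## References

Charnes, A., W. W. Cooper. 1954. The stepping stone method of explaining linear programming calculations in transportation problems. *Management Sci.* **1** 49–69.

Chowdhury, S. D., G. T. Duncan, R. Krishnan, S. F. Roehrig, S. Mukherjee. 1999. Disclosure detection in multivariate categorical databases: Auditing confidentiality protection through two new matrix operators. *Management Sci.* **45** 1710–1723.

Dalenius, T., S. P. Reiss. 1982. Data-swapping: A technique for disclosure control. *J. Statist. Planning Inference* **6** 73–85.

Diaconis, P., B. Sturmfels. 1998. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

Dobra, A. 2003. Markov bases for decomposable graphical models. *Bernoulli* **9** 1093–1108.

——, S. E. Fienberg. 2000. Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. *Proc. Natl. Acad. Sci. USA* **97** 11885–11892.

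Duncan, O. D., B. Davis. 1953. An alternative to ecological correlation. *Amer. Sociol. Rev.* **18** 665–666.

Fréchet, M. 1951. Sur les tableaux de corrélation dont les marges sont données. *Ann. Univ. Lyon Sect. A* **14** 53–77.

Hoffman, A. J. 1963. On simple linear programming problems. V. Klee, ed. *Convexity*. Proc. Sympos. Pure Math. **7**. American Mathematical Society, Providence, RI. 317–327.

Uhler, C., D. Richards. 2019. Generalized Fréchet bounds for cell entries in multidimensional contingency tables. *J. Algebraic Statist.* **10** 1–12.

Zhao, Z. 2026. The value of one more count in portfolio risk assessment: Sharp bounds on expected shortfall for two binary risks and a third exposure with finitely many outcomes. Preprint, arXiv:2612.45624.
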